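\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Robust Finite Frequency Sensitivity Shaping for SISO Interval Plants Is NP-Hard, Even with Two Uncertain Coefficients and Free Controller Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complexity of finding a linear time-invariant controller that stabilizes a single-input-single-output (SISO) interval plant and keeps its sensitivity below a given bound on a frequency band. With free controller order, the stabilization problem alone is known to be convex. Adding one sensitivity bound is shown to make the problem NP-hard, even if the only uncertain coefficients are the constant terms of the numerator and denominator. The bound is part of the input and is exponentially large in the reduction. For proper polytopic plants with two parameters shared by the numerator and denominator, more is proved. The optimal sensitivity peak is NP-hard to approximate within a factor exponential in the plant order, and on a finite union of bands the problem is NP-hard for the bound~2. Without any complexity assumption, the feasible controllers of an interval plant of order $n$ can have $2^{\Omega(\sqrt n)}$ connected components, even when all controller orders are admitted together, so no exact convex parameterization exists in general. In contrast, one does exist for bounds above~1 if the numerator or the denominator is known exactly.
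\end{abstract}

\section{Introduction}

A basic task in robust control is to find one controller that stabilizes every plant of an uncertain family and limits the sensitivity on a given frequency band. For SISO plants, this task is central to quantitative feedback theory~\cite{horowitz}. Convex design conditions arise when a Hurwitz central polynomial is fixed and the closed-loop polynomial divided by it is required to be strictly positive real (SPR)~\cite{henrion,khatibi}. The generalized Kalman--Yakubovich--Popov lemma~\cite{iwasaki} restricts such conditions to a band. For plants whose coefficients vary in independent intervals, Ma \emph{et al.}~\cite{ma2020,ma2019} reduce the design to five linear matrix inequalities (LMIs), and the conditions of~\cite{ma2020} are stated to be necessary as well as sufficient. There is good reason to hope for an exact convex method, at least when the order is free. A compact convex set of Hurwitz polynomials of equal degree has a common SPR multiplier~\cite{anderson}, and Rantzer and Megretski~\cite{rantzer} gave a convex parameterization of all robustly stabilizing controllers for a class that contains the interval plants. Their theorem does not cover a sensitivity bound for a general interval plant, because the fictitious perturbation that expresses the bound multiplies the uncertain denominator.

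The standard hardness results do not cover this problem either. Those for robustness analysis need a growing number of uncertain parameters~\cite{poljak,braatz}. Those for output feedback restrict the order or structure of the controller~\cite{toker,blondel}. This includes the recent proofs that static output feedback stabilization is NP-hard~\cite{lofberg,barkai,liu}. The hardness of scalar $H_\infty$ model reduction~\cite{ghane} also rests on an order constraint. Topological obstructions to LMI formulations are given in~\cite{obstructions}, including one for robust static state feedback. None of this shows that the conservatism of SPR-based design must persist once the orders of the controller and the central polynomial are allowed to grow.

This work shows that it must. The results are the following.
\begin{itemize}
\item Robust sensitivity shaping on one band is NP-hard for interval plants with two uncertain coefficients, with the bound given as part of the input. The controller order may be free, or prescribed and at least $2n-2$ (Theorem~\ref{th:interval}).
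\item The feasible set can have $2^{\Omega(\sqrt n)}$ components, which cannot be joined by raising the order (Corollary~\ref{co:components}).
\item For proper polytopic plants with two parameters, the optimal peak is NP-hard to approximate within an exponential factor. With several bands, hardness holds for the bound~2 (Theorem~\ref{th:gap}).
\item If the numerator or the denominator of an interval plant is certain and the bound exceeds~1, the argument of~\cite{rantzer} can be adapted to give an exact convex parameterization (Theorem~\ref{th:convex}). Two uncertain coefficients are therefore the fewest for which Corollary~\ref{co:components} can hold.
\end{itemize}
The main difficulty is that a controller of unlimited order can ordinarily take any values at finitely many frequencies. The proof removes this freedom by means of a lightly damped pole pair and zero pair whose uncertain frequency ranges overlap. Near these frequencies, robust stability forces every controller to be close to a function that continues analytically \emph{across} the imaginary axis, with bounds independent of the order. Its values at clustered frequencies then obey an approximate linear equation, and the sensitivity bound turns each value into a binary choice. The final rounding step is of the kind used in~\cite{toker,blondel,barkai}. Fixing a value through opposite inequalities at neighboring frequencies is a device that also appears in~\cite{ghane}.

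Section~II states the problem. Section~III constructs the plants and describes their robustly stabilizing controllers. Section~IV adds the performance specification and proves the theorems. Section~V illustrates the binary choice on a small example, and Section~VI concludes.

\textbf{Notations:} $j$ is the imaginary unit. A polynomial is Hurwitz if all its roots have negative real parts. When $O(\cdot)$ appears in an identity between polynomials, it bounds every coefficient.

\section{Problem Statement}

An interval plant of order $n$ is the family
\begin{equation}\label{eq:plant}
P(s)=\frac{b(s)}{a(s)}=\frac{b_1s^{n-1}+\cdots+b_n}{s^n+a_1s^{n-1}+\cdots+a_n},\qquad a_i\in[a_i^l,a_i^u],\quad b_i\in[b_i^l,b_i^u].
\end{equation}
The endpoints are rational numbers written in binary. A coefficient is certain if its interval is a point. We also consider \emph{two-parameter polytopic plants}. For these, $a$ and $b$ are affine in $(\delta_a,\delta_b)\in[-1,1]^2$, the leading coefficient of $a$ is fixed, and $\deg b\le\deg a=n$.

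A controller of order $m$ is $K=y/x$, where $x$ and $y$ are real polynomials with $\deg y\le\deg x=m$. They need not be coprime. The controller is \emph{robustly stabilizing} if $\chi=ax+by$ is Hurwitz of degree $n+m$ for every plant in the family. The sensitivity and complementary sensitivity are
\[
S=\frac{ax}{\chi},\qquad T=\frac{by}{\chi}=1-S .
\]
For a frequency set $\Omega\subseteq[0,\infty)$, let $\Gamma(K,\Omega)$ be the supremum of $|S(j\omega)|$ over all $\omega\in\Omega$ and all plants. Given $\rho>0$, a controller is \emph{feasible} if it is robustly stabilizing and $\Gamma(K,\Omega)<\rho$. The design problem asks whether a feasible controller exists.

The reduction starts from \textsc{Partition}, which is NP-complete~\cite{garey}. An instance consists of positive integers $q_1,\dots,q_k$ with $k\ge2$. A solution is a vector $\sigma\in\{-1,1\}^k$ with $\sum_iq_i\sigma_i=0$. Let $L\ge k$ be the binary length of the instance.

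The construction has one small parameter $\lambda$, which is a power of $1/2$. Throughout Sections~III and~IV, $A=O(B)$ means $|A|\le2^{L^C}B$ for an absolute constant $C$. Such bounds are uniform in $\lambda$, the frequency, the uncertain parameters, and the controller together with its order. The implied factors come from the $q_i$, from factorials, and from interpolation, polynomial division and Cramer's rule in degrees polynomial in $k$, so they are of this size. We assume
\begin{equation}\label{eq:small}
\lambda\le2^{-L^{C_0}},
\end{equation}
where the absolute constant $C_0$ is large enough for the finitely many estimates below.

\section{Characterization of the Robustly Stabilizing Controllers}

We first construct the plants. Put $z=s^2+1$. For $|z|<1$, polynomials in $s$ are regarded as functions of $z$ through $s=j\sqrt{1-z}$. Then $\im z$ and $\re s$ have the same sign, and a real $z$ corresponds to the frequency $\omega=\sqrt{1-z}$.

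Define $N=5k$, $M=2kN=10k^2$, $\tau=1/(4\sum_iq_i)$, and
\begin{equation}\label{eq:scales}
\Lambda=\lambda^{2k+1},\quad \eps=\lambda^{2k(2k-1)},\quad \nu=\eps^{4N},\quad \eta=\eps^{8M},\quad \kappa=\eta\eps^4 .
\end{equation}
These scales decrease in the order listed, with $\Lambda\le\lambda^5$ and $\eps\le\lambda^7\Lambda$. For $i=1,\dots,k$, let
\[
z_i=i\Lambda,\qquad z_i'=z_i+\frac{\lambda\Lambda}{q_i\,[(i-1)!\,(k-i)!]^2},
\]
and put $Q(z)=\prod_i(z-z_i)(z-z_i')$. Since $\lambda\Lambda^{2k-1}=\lambda^{2k}\eps$, multiplying out the differences gives
\begin{equation}\label{eq:weights}
\frac{\lambda^{2k}\eps}{Q'(z_i)}=-q_i+O(\lambda),\qquad \frac{\lambda^{2k}\eps}{Q'(z_i')}=q_i+O(\lambda).
\end{equation}
Thus the integers $q_i$ are, up to small errors, the weights of a divided difference.

The $k$ points $z_i$ are called \emph{decision nodes}. The $4k$ points $z_i\pm\eps^2$ and $z_i'\pm\eps^2$ are called \emph{guard nodes}. These $N$ nodes are at least $\eps^2$ apart. Let $F$ and $G$ be the real polynomials of degree less than $N$ with
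\begin{equation}\label{eq:FG}
(F,G)=\begin{cases}(0,0)&\text{at }z_i,\\ ((1+\tau)\eps,\pm1)&\text{at }z_i\pm\eps^2,\\ (\tau\eps,\pm1)&\text{at }z_i'\pm\eps^2.\end{cases}
\end{equation}
By Lagrange's formula, their coefficients are $O(\eps^{-2N})$. Let $H(z)=\prod_\zeta(z-\zeta)^{2k}$, where $\zeta$ runs over all nodes, so that $H$ is monic of degree $M$. Let $W(z)$ be the Taylor polynomial of $(1-z)^{-1/2}$ of degree $N-1$. Set
\begin{equation}\label{eq:fg}
f=\tfrac12H+\eta F+\kappa(\lambda-z)W,\qquad g=\tfrac12H+\eta G .
\end{equation}

Write $\xi=\lambda(\delta_a+\delta_b)/2$ and $t=\lambda(\delta_a-\delta_b)/2$. The parameter square becomes
\begin{equation}\label{eq:diamond}
|\xi|+|t|\le\lambda .
\end{equation}
For $\theta\in\{1,\eps\}$, the family $\mathcal P_\theta$ is defined by
\begin{equation}\label{eq:family}
a=p+\theta r,\qquad b=p-\theta r,\qquad\text{where}\quad p=z+\xi+sf,\quad r=t+sg .
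\end{equation}
Both families have order $n=2M+1$. The family $\mathcal P_\eps$ is a two-parameter polytopic plant. For $\theta=1$ we obtain
\[
a=s^2+1+\lambda\delta_a+s(f+g),\qquad b=s^2+1+\lambda\delta_b+s(f-g).
\]
Here $a$ is monic and $\deg b\le2N+1<n$. Hence $\mathcal P_1$ is an interval plant~\eqref{eq:plant} in which only $a_n$ and $b_n$ are uncertain.

To a controller $y/x$ we associate
\begin{equation}\label{eq:u}
e=x+y,\qquad d=\theta(x-y),\qquad u=\frac de,\qquad c=p+ru .
\end{equation}
Then $\chi=pe+rd=ec$. In these variables, stability does not involve $\theta$.

Four estimates follow directly from the definitions.
\begin{enumerate}[(E1)]
\item If $|z|\le\lambda/8$, then $|H|\le\lambda^M$, and hence $|sf|+|sg|=O(\lambda^2\eps^2)$.
\item If $|z-\zeta|\le\nu$ for a node $\zeta$, then $|H(z)|\le|z-\zeta|^{2k}$. Moreover, $F(z)-F(\zeta)$ and $G(z)-G(\zeta)$ are $O(\eps^{2N})=O(\eps^{20})$.
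\item If $z\in[-1,1]$ is at distance at least $\nu$ from every node, then $H\ge(\nu\eps^{2N})^{2k}=\eps^{6M}$. Hence $\eta(|F|+|G|)=O(\eps H)$.
\item If $z$ is real and $z=O(\Lambda)$, then $\omega W=1+O(\Lambda^N)=1+O(\lambda\eps^2)$.
\end{enumerate}

The first lemma is the step that makes the controller order irrelevant.

\begin{lemma}\label{le:cont}
Let $K$ robustly stabilize $\mathcal P_\theta$, and let $D=\{|z|\le\lambda/8,\ \im z\ge0\}$. Then $u=\tan w$ for a function $w$ that is holomorphic near $D$. Moreover, there is a function $w_0$, holomorphic in the full disc $|z|<\lambda/8$ and real on its real diameter, with the following properties.
\begin{enumerate}[(a)]
\item $|\im w_0|\le1$ throughout the disc.
\item $w-w_0=O(\eps^2/\lambda)$ at every point of the disc with $\im z\ge\kappa$.
\item $w-w_0=O(\eps^2/\lambda)$ at some point $\zeta_i\in[z_i-\kappa,z_i+\kappa]$, for each $i$.
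\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{le:cont}}
Fix $z\in D$. Since $\chi\ne0$ there, $e$ and $d$ do not both vanish. Scale their values so that $|e|^2+|d|^2=1$, and put
\[
J=\im(\bar ed),\qquad \mu=\im z+|sf|+|sg| .
\]
The real-linear map $(\alpha_1,\alpha_2)\mapsto\alpha_1e+\alpha_2d$ from $\mathbb R^2$ to $\mathbb C$ has norm at most $1$ and determinant $J$. Its smallest singular value is therefore at least $|J|$.

Suppose that $|J|>2\mu/\lambda$. Then the equation
\[
\alpha_1e+\alpha_2d=-(j\im z+sf)e-sgd
\]
has a solution of Euclidean norm less than $\lambda/2$. The parameters $\xi=\alpha_1-\re z$ and $t=\alpha_2$ satisfy $|\xi|+|t|\le\lambda/\sqrt2+\lambda/8<\lambda$, and they give $\chi=0$. This contradicts stability. Hence $|J|\le2\mu/\lambda$, which is at most $0.3$ by (E1).

Since $|e\pm jd|^2=1\mp2J$, the functions $e\pm jd$ have no zeros in $D$. Thus
\[
w=\frac1{2j}\log\frac{e+jd}{e-jd}
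\]
has a holomorphic branch near $D$, and $\tan w=u$. Furthermore,
\begin{equation}\label{eq:imw}
|\im w|=\frac14\Bigl|\log\frac{1+2J}{1-2J}\Bigr|\le\frac32|J|\le\frac{3\im z}{\lambda}+\eps^2 .
\end{equation}

For $\im z>0$, define
\[
w_1(z)=\frac1\pi\int_{-\lambda/8}^{\lambda/8}\frac{\im w(v)}{v-z}\,\mathrm dv,\qquad w_0=w-w_1 .
\]
The function $\im w_1$ is a Poisson integral. It is bounded by $\eps^2$ and tends to $\im w$ on the open diameter. So $\im w_0$ tends to zero there, and the Schwarz reflection principle extends $w_0$ to the full disc. Part (a) follows from~\eqref{eq:imw}.

For $\im z\ge\kappa$, the integral gives $w_1=O(\eps^2\log(1/\kappa))$. Since $\log(1/\kappa)=O(1/\lambda)$, part (b) follows.

Finally, $w_1=w-w_0$ is continuous up to the open diameter. Integrating just above the real axis and passing to the limit gives
\[
\frac1{2\kappa}\int_{z_i-\kappa}^{z_i+\kappa}\re w_1(z)\,\mathrm dz
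=\frac1{2\pi\kappa}\int_{-\lambda/8}^{\lambda/8}\im w(v)\log\Bigl|\frac{v-z_i+\kappa}{v-z_i-\kappa}\Bigr|\,\mathrm dv
=O\bigl(\eps^2\log(1/\kappa)\bigr).
\]
The function $\re w_1$ equals this mean at some point $\zeta_i$ of the interval, and $|\im w_1(\zeta_i)|\le\eps^2$. This proves (c). \hfill\qed

\medskip
Next, every robustly stabilizing controller is shown to encode an approximate fractional solution of the \textsc{Partition} instance.

\begin{lemma}\label{le:nec}
Let $K$ robustly stabilize $\mathcal P_\theta$. There are real numbers $\hat\sigma_1,\dots,\hat\sigma_k$ such that
\begin{equation}\label{eq:relaxed}
|\hat\sigma_i|\le1+\tau+O(\lambda),\qquad \Bigl|\sum_iq_i\hat\sigma_i\Bigr|\le\frac14+O(\lambda).
\end{equation}
Moreover, $u=\eps\hat\sigma_i+O(\lambda\eps)$ at both points $\zeta_i$ and $z_i+j\kappa$.
\end{lemma}

\pf{Lemma~\ref{le:nec}}
Lemma~\ref{le:cont}(a) and the Borel--Carath\'eodory inequality give
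\begin{equation}\label{eq:BC}
|w_0(z)-w_0(0)|\le2\qquad\text{for }|z|\le\lambda/16 .
\end{equation}
By Cauchy's estimate, $w_0'=O(1/\lambda)$ for $|z|\le\lambda/32$. On the convex set $D_0=\{|z|\le\lambda^2,\ \im z\ge\kappa\}$ we therefore have $w=w_0(0)+O(\lambda)$. Hence $|u|\le2$ throughout $D_0$, or $|1/u|\le2$ throughout $D_0$.

For a guard node $\zeta$, the point $\zeta+j\kappa$ lies in $D_0$. At this point, (E2) and $\kappa=\eta\eps^4$ give
\begin{equation}\label{eq:guard}
sf=j\eta\sqrt{1-\zeta}\,\bigl(F(\zeta)+O(\eps^4)\bigr),\qquad sg=j\eta\sqrt{1-\zeta}\,\bigl(G(\zeta)+O(\eps^4)\bigr).
\end{equation}

Suppose first that $|1/u|\le2$ on $D_0$. The continuous function $\Xi_1=(j\im z+sf)/u+sg$ is $O(\lambda^2)$ there. It is never real, since otherwise $\xi=-\re z$ and $t=-\Xi_1$ would satisfy~\eqref{eq:diamond} and give $\chi=d(p/u+r)=0$. So $\im\Xi_1$ has constant sign on $D_0$. However,~\eqref{eq:guard} gives
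\[
\im\Xi_1(\zeta+j\kappa)=\eta\sqrt{1-\zeta}\,\bigl(G(\zeta)+O(\eps)\bigr),
\]
and $G(\zeta)$ takes both values $\pm1$. This case is impossible.

Thus $|u|\le2$ on $D_0$. The function $\Xi_2=z+sf+sgu$ is $O(\lambda^2)$ there. It is never real, since otherwise $\xi=-\Xi_2$ and $t=0$ would give $\chi=0$. By (E1), $\im\Xi_2$ is positive at $z=j\lambda^2$, so it is positive on all of $D_0$. With~\eqref{eq:guard}, this yields
\[
F(\zeta)+G(\zeta)\re u(\zeta+j\kappa)\ge-O(\eps^4)
\]
at every guard node.

For $\zeta=z_i\pm\eps^2$, Lemma~\ref{le:cont}(b) and the bound on $w_0'$ give $u(\zeta+j\kappa)=\tan w_0(z_i)+O(\eps^2/\lambda)$. The same holds with $z_i'$ in place of $z_i$. Using both signs in~\eqref{eq:FG}, we obtain
\[
|\tan w_0(z_i)|\le\bigl(1+\tau+O(\lambda)\bigr)\eps,\qquad |\tan w_0(z_i')|\le\bigl(\tau+O(\lambda)\bigr)\eps .
\]
These $2k$ values of $w_0$ differ by $O(\lambda)$, so they lie near the same multiple of $\pi$. Subtract that multiple from $w$ and $w_0$. The two bounds then hold for $w_0$ itself. Put $\hat\sigma_i=w_0(z_i)/\eps$. This gives the first inequality in~\eqref{eq:relaxed}, and the assertion on $u$ follows from Lemma~\ref{le:cont}(b) and (c).

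By the residue theorem and~\eqref{eq:BC},
\[
\sum_i\Bigl(\frac{w_0(z_i)}{Q'(z_i)}+\frac{w_0(z_i')}{Q'(z_i')}\Bigr)
=\frac1{2\pi j}\oint_{|z|=\lambda/16}\frac{w_0(z)-w_0(0)}{Q(z)}\,\mathrm dz=O(\lambda^{1-2k}).
\]
Here the constant $w_0(0)$ contributes nothing because $\deg Q\ge2$. Multiplying by $\lambda^{2k}$ and using~\eqref{eq:weights} gives
\[
\sum_iq_i\hat\sigma_i=\sum_iq_i\,w_0(z_i')/\eps+O(\lambda).
\]
The second inequality in~\eqref{eq:relaxed} follows from $\tau\sum_iq_i=1/4$. \hfill\qed

\medskip
Conversely, every exact fractional solution is realized by a controller. The estimates in the next lemma are needed in Section~IV.

\begin{lemma}\label{le:suf}
Let $\sigma\in[-1,1]^k$ satisfy $\sum_iq_i\sigma_i=0$. Then $\mathcal P_\theta$ has a robustly stabilizing controller $K_\sigma=y/x$ of order $m=2n-2$ such that, for every plant, the following statements hold.
\begin{enumerate}[(a)]
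\item $\chi=z(s+1)^{n+m-2}+O(\lambda)$, and the coefficients of $x$ are $O(1/\theta)$.
\item $u=O(\lambda)$ for $|z|\le\sqrt\lambda$, and $u=\eps\sigma_i+O(\lambda|z-z_i|+\lambda\kappa)$ for $|z-z_i|\le\nu$.
\item Let $z$ be real with $|z|\le\sqrt\lambda$. If $|z-z_i|\le\nu$ for some $i$, then $|r/c|\le(1+O(\lambda\eps^2))/\kappa$. Otherwise $r/c=O(\eps^3/\kappa)$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{le:suf}}
\emph{Step 1: the desired values of $u$.} Let $U$ be the real polynomial of degree at most $2k-2$ with $U(z_i)=\eps\sigma_i$ for all $i$ and $U(z_i')=0$ for $i<k$. Each denominator in Lagrange's formula is a product of $2k-2$ differences, of which at most one is smaller than $\Lambda/2$. So the coefficients of $U$ are $O(\eps\lambda^{-1}\Lambda^{2-2k})=O(\lambda)$.

The residues of $U/Q$ sum to zero. By~\eqref{eq:weights} and $\sum_iq_i\sigma_i=0$, this gives $U(z_k')=O(\lambda\eps)$. Consequently,
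\begin{equation}\label{eq:slack}
F+GU\ge\tau\eps-O(\lambda\eps)\qquad\text{at every guard node.}
\end{equation}

\emph{Step 2: the controller.} Let $A=1+sz^{M-1}$ and $h=(s+1)^{n+m-2}$. As polynomials in $s$, they have degrees $2M-1$ and $6M-1$. Both $A$ and $1+A$ are coprime to $z$. By the Chinese remainder theorem, there is a real polynomial $y_*$ of degree less than $4M-1$ with
\[
y_*\equiv h\pmod A,\qquad (1+A)y_*\equiv h\pmod{z^M}.
\]
Then $x_*=(h-y_*)/A$ is monic of degree $4M=m$. Since $A(x_*-y_*)=h-(1+A)y_*$, we have $x_*-y_*=z^MV$ for a monic polynomial $V$. These polynomials depend only on $k$, and Cramer's rule shows that their coefficients are $O(1)$.

Put $e=x_*+y_*$ and $\tilde U=(1-\kappa sW)U$. Divide $e\tilde U=BH+R$ as polynomials in $s$, with $\deg R<2M$. The coefficients of $B$ and $R$ are $O(\lambda)$. Define
\[
d=HV+R,\qquad x=\tfrac12(e+d/\theta),\qquad y=\tfrac12(e-d/\theta).
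\]
Both $e$ and $d$ are monic of degree $m$, so $y/x$ is a controller of order $m$, and~\eqref{eq:u} holds.

Since $H=z^M+O(\lambda)$, we have
\[
d=x_*-y_*+O(\lambda),\qquad p=z+\tfrac12sz^M+O(\lambda),\qquad r=\tfrac12sz^M+O(\lambda).
\]
Thus $\chi=pe+rd=z(Ax_*+y_*)+O(\lambda)=zh+O(\lambda)$, and $\chi$ is monic of degree $n+m$. This proves (a).

Since $e(j)=h(j)$, we have $|e|\ge1$ for $|z|\le\sqrt\lambda$. On this disc,
\begin{equation}\label{eq:uU}
u=\tilde U+\frac{(V-B)H}{e}=\tilde U+O(|H|).
\end{equation}
Together with Step 1 and (E2), this proves (b). On the same disc,
\begin{equation}\label{eq:capprox}
r=O(\lambda),\qquad c=z+\xi+O(\lambda^2).
\end{equation}

\emph{Step 3: a frequency inequality.} Let $z$ be real with $|z|\le\sqrt\lambda$, and put $\beta=\kappa\omega W>0$. Then $(1+j\beta)\tilde U=(1+\beta^2)U$ is real. Substituting~\eqref{eq:fg} and~\eqref{eq:uU} into $c=p+ru$ gives
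\begin{equation}\label{eq:key}
\im\bigl[(1+j\beta)c\bigr]=\beta(\lambda+\xi)+\omega E,\qquad
E=\bigl(\tfrac12+O(\lambda)\bigr)H+\eta\bigl(F+(1+\beta^2)GU\bigr).
\end{equation}
Note that $H\ge0$, and that $\lambda+\xi\ge|t|$ by~\eqref{eq:diamond}.

If $z$ is at distance at least $\nu$ from all nodes, then $E\ge H/3\ge\eta$ by (E3). If $z$ is within $\nu$ of a guard node, then $E\ge\eta\tau\eps/2$ by (E2) and~\eqref{eq:slack}. In both cases~\eqref{eq:key} is positive and $|c|\ge\eta\tau\eps/4$. Hence $r/c=O(1/(\eta\eps))=O(\eps^3/\kappa)$.

Now let $|z-z_i|\le\nu$. If $|c|>\lambda/4$, then $r/c=O(1)$. If $|c|\le\lambda/4$, then $\lambda+\xi\ge\lambda/2$ by~\eqref{eq:capprox}. Also $E\ge-O(\kappa\eps^{16})$ by (E2), so (E4) gives
\[
\im\bigl[(1+j\beta)c\bigr]\ge\kappa(\lambda+\xi)\bigl(1-O(\lambda\eps^2)\bigr)>0 .
\]
On the other hand, $|r|\le|t|+O(\nu)\le(\lambda+\xi)(1+O(\lambda\eps^2))$. This proves (c). We have also shown that~\eqref{eq:key} is positive whenever $|c|\le\lambda/4$.

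\emph{Step 4: stability.} By (a) and Rouch\'e's theorem, $\chi$ has $n+m-2$ roots in $|s+1|<1/2$. To locate the other two, consider $\tilde c=(1+\kappa sW)c$. It is holomorphic and equal to $z+\xi+O(\lambda^2)$ for $|z|\le\sqrt\lambda$. By Rouch\'e's theorem it has a zero $z_*=-\xi+O(\lambda^2)$, and by Cauchy's estimate $\tilde c\,'=1+O(\lambda)$ for $|z|\le\sqrt\lambda/2$. Therefore
\[
\tilde c(\re z_*)=-j(\im z_*)\bigl(1+O(\lambda)\bigr)=O(\lambda^2).
\]
By Step 3, this number has positive imaginary part. Hence $\im z_*<0$, and the corresponding root $s_*$ of $\chi$ near $j$ has $\re s_*<0$. The last root is $\bar s_*$. \hfill\qed

\section{Complexity of Finite Frequency Robust Performance Specifications}

Substituting $p=c-ru$ and $x=(\theta e+d)/(2\theta)$ into $S=ax/\chi$ gives
\begin{equation}\label{eq:S}
S=\frac{\theta+u}{2\theta}+\frac{\theta^2-u^2}{2\theta}\cdot\frac rc .
\end{equation}
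Near a decision node, the worst-case value of $|r/c|$ cannot be made much smaller than $1/\kappa$. The peak can therefore be lowered only by moving $u$ away from zero, in either direction. The next two lemmas make this precise. Put
\begin{equation}\label{eq:rho}
\rho_*=\frac{1-(1-\tau)\eps^2}{2\kappa}.
\end{equation}
For each $i$, choose a compact interval $\Omega_i$ with rational endpoints such that
\[
\{\omega>0:|1-\omega^2-z_i|\le\kappa\}\subseteq\Omega_i\subseteq\{\omega>0:|1-\omega^2-z_i|\le2\kappa\}.
\]
Their union $\Omega_*$ is contained in $[1/2,1]$.

\begin{lemma}\label{le:lower}
Let $K$ robustly stabilize $\mathcal P_\theta$, and suppose that $|\hat\sigma_i|\le1-\tau$ for some $i$. Then there are a plant and a frequency in $\Omega_i$ at which $|S|>\rho_*+1$ if $\theta=1$, and $|S|>\lambda\eps/\kappa$ if $\theta=\eps$.
\end{lemma}

\pf{Lemma~\ref{le:lower}}
Evaluate all functions at $z=\zeta_i$, where $u=\eps\hat\sigma_i+O(\lambda\eps)$. Put $\hat z=z-\omega g\im u$ and $c_0=\omega(f+g\re u)$. Then
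\[
c=(\hat z+\xi+t\re u)+j(c_0+t\im u).
\]
By (E2), the quantities $H$, $\eta F$ and $\eta G$ are $O(\kappa\eps^{16})$. With (E4), this gives $\hat z=z_i+O(\kappa)$ and
\[
c_0=\kappa(\lambda-\hat z)\bigl(1+O(\lambda\eps^2)\bigr)>0 .
\]

Let $t_\pm=(\lambda-\hat z)/(1\pm\re u)$. For $-t_-\le t\le t_+$, choose $\xi=-\hat z-t\re u$. This $\xi$ is negative, because $\hat z\ge\Lambda/2$ and $t\re u=O(\lambda\eps)$. Hence
\[
|\xi|+|t|=\hat z+t\re u+|t|\le\lambda,
\]
so the parameters are admissible.

For these plants $c=j(c_0+t\im u)$. By stability $c$ does not vanish, so $c_0+t\im u>0$ on the whole interval. The values of $|c/t|$ at its two endpoints add up to
\[
\frac{c_0+t_+\im u}{t_+}+\frac{c_0-t_-\im u}{t_-}=\frac{2c_0}{\lambda-\hat z}=2\kappa\bigl(1+O(\lambda\eps^2)\bigr).
\]
Since $|r|\ge|t|$, one of these two plants has $|r/c|\ge(1-O(\lambda\eps^2))/\kappa$.

Finally, $|u|^2\le(1-\frac32\tau+O(\lambda))\eps^2$. For $\theta=1$,~\eqref{eq:S} gives
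\[
|S|\ge\frac{1-(1-\frac32\tau+O(\lambda))\eps^2}{2\kappa}-1>\rho_*+1 .
\]
For $\theta=\eps$, it gives $|S|\ge\tau\eps/(2\kappa)-1>\lambda\eps/\kappa$. \hfill\qed

\begin{lemma}\label{le:upper}
Let $\sigma$ solve the \textsc{Partition} instance. If $\theta=1$, then $\Gamma(K_\sigma,[0,\infty))<\rho_*-1$. If $\theta=\eps$, then
\[
\Gamma(K_\sigma,[0,\infty))<\lambda^3\eps/\kappa,\qquad \Gamma(K_\sigma,\Omega_*)\le1+O(\lambda).
\]
\end{lemma}

\pf{Lemma~\ref{le:upper}}
Let $z=1-\omega^2$. First suppose that $|z|\ge\sqrt\lambda$. Then $1+\omega^2\le3|z|/\sqrt\lambda$, so Lemma~\ref{le:suf}(a) gives
\[
|\chi(j\omega)|\ge\bigl(\sqrt\lambda/3-O(\lambda)\bigr)|1+j\omega|^{n+m},\qquad |ax|=O(1/\theta)\,|1+j\omega|^{n+m}.
\]
Hence $S=O(1/(\theta\sqrt\lambda))=O(\eps^2/\kappa)$.

Next suppose that $|z|\le\sqrt\lambda$ and $|z-z_i|>\nu$ for all $i$. Then~\eqref{eq:S} and Lemma~\ref{le:suf}(b) and (c) give $S=O(\eps^3/(\theta\kappa))=O(\eps^2/\kappa)$.

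It remains to consider $|z-z_i|\le\nu$, where $u=\pm\eps+O(\nu)$. For $\theta=1$,
\[
|S|\le1+\frac{1-\eps^2+O(\lambda\eps^2)}{2\kappa}<\rho_*-2 .
\]
For $\theta=\eps$, we get $S=O(\nu/\kappa)=O(\eps^2/\kappa)$. This proves both bounds on $[0,\infty)$.

On $\Omega_*$ we have the sharper estimate $u=\pm\eps+O(\lambda\kappa)$. For $\theta=\eps$, the first term of~\eqref{eq:S} then has modulus at most $1+O(\lambda)$, and the second is $O(\lambda)$. \hfill\qed

\medskip
The main theorem now follows.

\begin{theorem}\label{th:interval}
From an instance of \textsc{Partition}, one can compute in polynomial time a rational number $\rho>1$ and a robustly stabilizable interval plant~\eqref{eq:plant}, with only $a_n$ and $b_n$ uncertain, such that the following statements hold.
\begin{enumerate}[(a)]
\item If the instance has a solution, a robustly stabilizing controller of order $2n-2$ achieves $\|S\|_\infty<\rho$ and $\|T\|_\infty<\rho$ for every plant.
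\item If it has no solution, then for every robustly stabilizing controller, of any order, there are a plant and a frequency $\omega\in[1/2,1]$ with $|S(j\omega)|>\rho$ and $|T(j\omega)|>\rho$.
\end{enumerate}
Hence, with $\rho$ as part of the input, the design problem is NP-hard for $\Omega=[1/2,1]$ and for $\Omega=[0,\infty)$. This is true whether the bound is imposed on $S$, on $T$, or on both, and whether the order is free or is a prescribed $m\ge2n-2$.
\end{theorem}

\pf{Theorem~\ref{th:interval}}
Take $\mathcal P_1$ and $\rho=\rho_*$, with $\lambda$ the largest power of $1/2$ allowed by~\eqref{eq:small}. All exponents in~\eqref{eq:scales} and all degrees are polynomial in $k$. The data are therefore computable in exact rational arithmetic in time polynomial in $L$. Lemma~\ref{le:suf} with $\sigma=0$ shows that the plant is robustly stabilizable.

Part (a) follows from Lemma~\ref{le:upper} and $T=1-S$. Higher orders are obtained by multiplying $x$ and $y$ by a power of $s+1$.

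For (b), let $K$ be robustly stabilizing. Suppose that $|\hat\sigma_i|>1-\tau$ for all $i$, and put $\sigma_i=\operatorname{sign}\hat\sigma_i$. By~\eqref{eq:relaxed}, $|\sigma_i-\hat\sigma_i|\le\tau+O(\lambda)$, so
\[
\Bigl|\sum_iq_i\sigma_i\Bigr|\le\frac14+\tau\sum_iq_i+O(\lambda)<1 .
\]
The sum is an integer and hence zero, which contradicts the assumption. So $|\hat\sigma_i|\le1-\tau$ for some $i$, and Lemma~\ref{le:lower} gives (b). \hfill\qed

\medskip
The construction also yields an obstruction that needs no complexity assumption. Call a family of controllers $K_v$ \emph{connected} if $v$ ranges over a connected topological space and $K_v(s)\in\mathbb C\cup\{\infty\}$ is continuous in $v$ for each $s$ with $\re s>0$. The orders in such a family may vary and may be unbounded.

\begin{corollary}\label{co:components}
For every even $k\ge2$, there are a bound $\rho>1$ and an interval plant of order $n=20k^2+1$, with two uncertain coefficients, that have the following property for $\Omega=[1/2,1]$. There are $\binom{k}{k/2}$ feasible controllers of order $2n-2$, no two of which belong to a connected family of feasible controllers.
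\end{corollary}

\pf{Corollary~\ref{co:components}}
Use $\mathcal P_1$ and $\rho_*$ with $q_1=\cdots=q_k=1$. Let $s_i$ be the point of the open right half-plane that corresponds to $z_i+j\kappa$. By Lemma~\ref{le:lower}, every feasible controller has $|\hat\sigma_i|>1-\tau$ for all $i$. By Lemma~\ref{le:nec}, the number $u=(1-K(s_i))/(1+K(s_i))$ is then finite and has nonzero real part. The signs of these $k$ real parts are constant on every connected family of feasible controllers.

Each of the $\binom{k}{k/2}$ solutions $\sigma$ gives a feasible controller $K_\sigma$. By Lemma~\ref{le:suf}(b), its sign vector is $\sigma$. \hfill\qed

\begin{remark}
For a fixed central polynomial, the LMIs of~\cite{ma2020} define a convex set of controller coefficients. By Corollary~\ref{co:components}, they cannot be both necessary and sufficient in general. More broadly, consider any sufficient convex condition from which the controller is recovered continuously in the above sense. Whatever its size, it admits at most one of the controllers in the corollary.
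\end{remark}

When the two parameters are shared by the numerator and the denominator, the gap between the two cases becomes exponentially large.

\begin{theorem}\label{th:gap}
Fix a positive integer $\ell$. For robustly stabilizable two-parameter polytopic plants of order $n$, the following tasks are NP-hard.
\begin{enumerate}[(a)]
\item Given a finite union $\Omega$ of compact bands, distinguish between two cases: some robustly stabilizing controller of order $2n-2$ has $\Gamma(K,\Omega)<2$, or every robustly stabilizing controller of any order has $\Gamma(K,\Omega)>2^{n^\ell}$.
\item Approximate the infimum of $\Gamma(K,[0,\infty))$ over all robustly stabilizing controllers within the factor $2^{n^\ell}$.
\end{enumerate}
\end{theorem}

\pf{Theorem~\ref{th:gap}}
Take $\mathcal P_\eps$ and $\Omega_*$, with $\lambda$ the largest power of $1/2$ that satisfies~\eqref{eq:small} and $\lambda\le2^{-n^\ell}$. The data are again computable in polynomial time, and the plant is robustly stabilizable by Lemma~\ref{le:suf}.

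If the instance has a solution $\sigma$, Lemma~\ref{le:upper} gives $\Gamma(K_\sigma,\Omega_*)<2$ and $\Gamma(K_\sigma,[0,\infty))<\lambda^3\eps/\kappa$. If it has none, the rounding argument of Theorem~\ref{th:interval} and Lemma~\ref{le:lower} give
\[
\Gamma(K,[0,\infty))\ge\Gamma(K,\Omega_*)>\lambda\eps/\kappa>1/\lambda
\]
for every robustly stabilizing $K$. This proves (a). The optimal peaks in the two cases differ by a factor greater than $\lambda^{-2}$, which proves (b). \hfill\qed

\medskip
The last theorem shows that the obstruction of Corollary~\ref{co:components} needs uncertainty in both polynomials. Its proof is the multiplier argument of~\cite{anderson,rantzer}. The only addition is that the performance perturbation is placed on whichever polynomial is certain.

\begin{theorem}\label{th:convex}
Suppose that $a$ or $b$ in~\eqref{eq:plant} is certain, that $\rho>1$, and that $\Omega$ is a finite union of compact bands. The transfer functions of the feasible controllers of all orders are exactly the quotients $Y/X$ with the following properties. The real rational functions $(s+1)^nX$ and $(s+1)^nY$ are proper and stable. For every plant, $\re(aX+bY)>0$ at all $\omega\in[0,\infty]$, and at all $\omega\in\Omega$,
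\begin{equation}\label{eq:convex}
\begin{aligned}
\re(aX+bY)&>|aX|/\rho&&\text{if $a$ is certain},\\
\re\bigl((1-\rho^{-2})aX+bY\bigr)&>|bY|/\rho&&\text{otherwise}.
\end{aligned}
\end{equation}
These conditions are convex in $(X,Y)$.
\end{theorem}

\pf{Theorem~\ref{th:convex}}
Sufficiency: the stable function $aX+bY$ has positive real part on the extended imaginary axis, so it has no zeros in the closed right half-plane or at infinity. Since $bY$ vanishes at infinity, $Y/X$ is proper. Clearing a common Hurwitz denominator gives a robustly stabilizing controller. The first line of~\eqref{eq:convex} implies $|S|<\rho$ directly. The second implies it through the identity
\[
|(1-\rho^{-2})aX+bY|^2-\rho^{-2}|bY|^2=(1-\rho^{-2})\bigl(|aX+bY|^2-\rho^{-2}|aX|^2\bigr).
\]

Necessity: let $y/x$ be feasible with $x$ monic, and put $(X_0,Y_0)=(x,y)/(s+1)^{n+m}$. Let $\mathcal C(\omega)$ be the set of values at $j\omega$ of
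\[
(1+\Delta)aX_0+bY_0\quad\text{if $a$ is certain},\qquad aX_0+\frac{bY_0}{1+\Delta}\quad\text{otherwise}.
\]
Here the plant varies over the family, and the complex number $\Delta$ satisfies $|\Delta|\le1/\rho$ on $\Omega$ and $\Delta=0$ elsewhere. As $\Delta$ ranges over its disc, $1/(1+\Delta)$ fills the disc with center $\rho^2/(\rho^2-1)$ and radius $\rho/(\rho^2-1)$. Thus $\mathcal C(\omega)$ is the sum of a convex polygon and a disc, and so it is convex. Feasibility gives $0\notin\mathcal C(\omega)$. The graph of $\mathcal C$ over $[0,\infty]$ is compact.

At each $\omega$, the complex numbers $\psi$ with $\re(\psi\,\mathcal C(\omega))>0$ form a nonempty convex set, and each of them also works at nearby frequencies. At $0$ and $\infty$, the set $\mathcal C$ is symmetric under conjugation and contains a positive number, so $\psi=1$ works. A partition of unity gives a continuous choice $\psi(\omega)$ with $\psi(0)=\psi(\infty)=1$.

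For any fixed plant, the net phase change of $aX_0+bY_0$ from $0$ to $\infty$ is zero, and this function takes its values in $\mathcal C$. So $\psi$ has a continuous argument that vanishes at both ends. By Fej\'er's theorem, this argument is uniformly approximated by $\im\varphi((1-j\omega)/(1+j\omega))$ with $\varphi$ a real polynomial. Let $\Phi(s)$ be a Taylor polynomial of $\exp\varphi$, evaluated at $(1-s)/(1+s)$. If both approximations are close enough, then $\re(\Phi(j\omega)\,\mathcal C(\omega))>0$ for all $\omega$, by compactness. Take $(X,Y)=\Phi\,(X_0,Y_0)$. The choice $\Delta=0$ gives $\re(aX+bY)>0$, and minimizing over $\Delta$ gives~\eqref{eq:convex}. \hfill\qed

\begin{remark}
The hardness lies in synthesis alone. With two parameters, the feasibility of a given controller with rational coefficients is a first-order sentence in a fixed number of real variables, so it can be checked in polynomial time~\cite{renegar}.
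\end{remark}

\begin{remark}
The hard plants have exponentially small damping, and NP-hardness is proved in the ordinary sense rather than the strong sense. In Theorem~\ref{th:interval} and Corollary~\ref{co:components}, the bound $\rho_*$ is exponentially large, and the relative gap established between the two cases is exponentially small. The bound~2 and the exponential gap are proved only for the polytopic plants of Theorem~\ref{th:gap}. Membership in NP is not claimed. The parameterization of Theorem~\ref{th:convex} is infinite-dimensional, and no running time is claimed for it.
\end{remark}

\section{Illustrative Example}

The plants of Section~III have order at least $81$. The binary choice behind the reduction can already be seen in a second-order biproper plant.

\begin{example}
Consider the specification $|S(j\omega)|<2$ on $[0.9,1.1]$ for
\[
P(s)=\frac{s^2+0.001s+1+0.1\delta_b}{s^2+0.001s+1+0.1\delta_a},\qquad \delta_a,\delta_b\in[-1,1].
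\]
\end{example}

Every constant gain $K>0$ is robustly stabilizing, because $a+Kb$ is a quadratic with positive coefficients. On the band, $|a-b|\le0.2$ and $|a+Kb|\ge0.0009(1+K)$. Therefore
\[
|S|=\Bigl|\frac1{1+K}+\frac{K(a-b)}{(1+K)(a+Kb)}\Bigr|\le\frac1{1+K}+\frac{223K}{(1+K)^2}.
\]
Both the low gain $K=1/250$ and the high gain $K=250$ are feasible.

Now take $\omega=1$ and $\delta_b=-\delta_a$. The values $P(j)=(1+100j\delta_a)/(1-100j\delta_a)$ cover the unit circle, except for an arc of half-width $2\arctan(0.01)<0.02$ around $-1$. If a controller of any order has $|K(j)|=1$, some plant therefore gives $|1+P(j)K(j)|<0.02$, that is, $|S(j)|>50$. Every continuous path between the two feasible gains passes through such a controller.

The designer must thus choose between low and high gain at the resonance. The reduction places $k$ such choices on a single resonance, where Lemma~\ref{le:cont} couples them through one linear equation.

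\section{Conclusion}

Robust sensitivity shaping for SISO interval plants was shown to be NP-hard with two uncertain coefficients, one frequency band, a bound given in the input, and no limit on the controller order. The feasible set can split into many components that remain separate at all orders, so exact convex conditions cannot exist for this class. For two-parameter polytopic plants, even a very coarse approximation of the optimal peak is NP-hard. For interval plants with one certain polynomial and a bound above~1, an exact convex parameterization remains available. The present arguments leave open whether the interval problem is NP-hard for a fixed bound such as~2, and whether its optimal peak can be approximated within a constant factor in polynomial time.

\end{document}
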